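\documentclass[prl,twocolumn]{revtex4}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\openone}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Two local symmetries decide whether a separable carrier can create entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A carrier that is unentangled with two distant laboratories can entangle them when it is sent from one to the other. Discord in the initial state is known to be necessary for this. Here we find necessary and sufficient conditions for every finite-dimensional separable initial state. The sender may encode with an arbitrary channel into a carrier of any finite dimension, and the receiver acts only after the carrier arrives. Entanglement can be created if and only if no entanglement-breaking map on the receiver's system, trace preserving or not, leaves the initial state unchanged. Distillable entanglement can be created from finitely many copies if and only if no completely copositive map does so, and $\lceil\log_2 d\rceil$ copies then suffice for a receiver of dimension $d$. Both conditions reduce to semidefinite feasibility problems. Some states with arbitrarily large discord create no entanglement. Others, such as the BB84 ensemble, create bound entanglement but never distillable entanglement.
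\end{abstract}

\maketitle

\emph{Introduction.---}Two laboratories that share no entanglement must exchange a quantum system to obtain some. Cubitt \emph{et al.}~\cite{CVDC} discovered that this carrier need not itself be entangled with the laboratories, and the effect has been observed in three experiments~\cite{EXP}. It requires suitable correlations to be in place beforehand. Chuan \emph{et al.}~\cite{CHUAN} and Streltsov \emph{et al.}~\cite{SKB} bounded the entanglement gained by the discord of the carrier. Reference~\cite{CHUAN} also showed that the entanglement created with a separable carrier is at most the initial discord on the receiver's side.

Whether discord is enough has been examined in restricted settings. Reference~\cite{CHUAN} found two obstructions when the sender's encoding is unitary: very mixed states fail, and so does a classical qubit at the sender combined with a pure carrier. The closest earlier result is due to Kay~\cite{KAY}. For two-qubit Bell-diagonal states, a qubit carrier and unitary encoding, he proved that distillable entanglement can be created exactly when all three correlation coefficients are non-zero, and he proposed extending the analysis to all mixed states. Streltsov \emph{et al.}~\cite{LIMITS} showed that certain discordant carriers cannot change the negativity. Halder and Sengupta~\cite{HS} gave a protocol in which a separable qubit distributes bound entanglement.

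These results leave two general questions. {\it From which initial states can a separable carrier create entanglement? From which can it create entanglement that is distillable?}

We answer both in all finite dimensions, in the scenario of Ref.~\cite{CHUAN} with unrestricted encoding. For each question there is a single obstruction, a symmetry of the initial state under a map on the receiver's system, and we construct a protocol whenever it is absent. The separable states thereby fall into three classes, which yield no entanglement, bound entanglement only, and distillable entanglement. This determines how far the requirement of non-zero discord can be strengthened.

\emph{Definitions.---}All systems are finite dimensional, and $M_d$ denotes the $d\times d$ matrices. A state is PPT in a bipartition if its partial transpose is positive semidefinite, and NPT otherwise. PPT states are not distillable~\cite{BOUND}, while NPT states with a qubit on one side are~\cite{DUR}.

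A linear map $\Gamma$ on $M_d$ is $m$-positive if $\id_m\otimes\Gamma$ preserves positivity. For $m\geq d$ this is complete positivity~\cite{CHOI75}. The map is \emph{completely copositive} if $X\mapsto\Gamma(X)^T$ is completely positive, and it is a \emph{PPT map} if it is both completely positive and completely copositive. It is \emph{entanglement breaking} if $\Gamma(X)=\sum_j\Tr(M_jX)\sigma_j$ with $M_j,\sigma_j\geq0$. Such a map is a PPT map. None of these maps is required to preserve the trace.

We say that $\Gamma$ \emph{fixes} a state $\alpha_{RB}$ if $(\id_R\otimes\Gamma)(\alpha)=\alpha$. The relative entropy of discord is $\mathcal{D}_{R|B}(\alpha)=\min_{\Pi_B}S(\Pi_B(\alpha))-S(\alpha)$, where $\Pi_B$ is a complete projective measurement. It vanishes exactly when one such measurement fixes $\alpha$.

\emph{Entanglement distribution.---}Alice and Bob start from a separable state $\alpha=\alpha_{RB}$. The system $R$ comprises everything in Alice's laboratory. We restrict Bob's system $B$ to the support of $\alpha_B$ and call its dimension $d$. Alice applies a channel $\mathcal{M}$ from $R$ to two systems $A$ and $C$ of her choice, keeps $A$, and sends $C$. Bob does nothing until $C$ arrives. We call $\beta=\mathcal{M}(\alpha)$ an \emph{admissible output} of $\alpha$ if it is separable in the cut $AB:C$. It is automatically separable in the cut $AC:B$. When we call an output entangled, PPT or NPT, we refer to the final cut $A:BC$. The following is proved in the Appendix.

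\begin{theorem}
\label{TH1}
Let $\alpha_{RB}$ be separable.

(a) It has an entangled admissible output if and only if no entanglement-breaking map fixes it. This holds if and only if no PPT map fixes it.

(b) It has an NPT admissible output if and only if no completely copositive map fixes it.

(c) If no completely copositive map fixes it, then $\alpha^{\otimes k}$ with $k=\lceil\log_2d\rceil$ has an NPT admissible output in which $A$ is a qubit. This output is distillable.
\end{theorem}

Accordingly, $\alpha$ belongs to class I if an entanglement-breaking map fixes it, to class III if no completely copositive map fixes it, and to class II otherwise. Both kinds of map are closed under tensor products. Hence no number of copies produces entanglement in class I, or distillable entanglement in class II. The existence of a PPT map, or of a completely copositive map, that fixes $\alpha$ is a semidefinite feasibility problem for a $d^2\times d^2$ Choi matrix. The class can therefore be identified without a separability test.

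The class depends only on the span of Bob's conditional states, normalized by his marginal:
\begin{equation}
\label{EQ:S}
\cS=\big\{\alpha_B^{-1/2}\,\Tr_R[(M\otimes\one)\alpha]\,\alpha_B^{-1/2}\big\},
\end{equation}
where $M$ runs over all operators on $R$. This space contains $\one$ and is closed under adjoints. Its dimension is the operator Schmidt rank of $\alpha$. A map $\Gamma$ fixes $\alpha$ exactly when
\[
X\mapsto\alpha_B^{-1/2}\,\Gamma\big(\alpha_B^{1/2}X\alpha_B^{1/2}\big)\,\alpha_B^{-1/2}
\]
fixes every element of $\cS$, and the two maps are of the same kind. We write $\cA\subseteq M_d$ for the algebra generated by $\cS$.

\emph{Impossibility of entanglement creation despite discord.---}A state is in class I when Bob can measure his system, keep only some outcomes, and prepare a new system that restores the joint state. Because he may post-select, this is a much weaker condition than zero discord. Example~\ref{EX:DISCORD} shows that the discord is unbounded on class I.

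If $\dim\cS\leq2$, then $\cS$ is spanned by $\one$ and one Hermitian operator, and dephasing in its eigenbasis fixes $\cS$. Every state of operator Schmidt rank at most two is thus in class I. This includes all states in which Alice holds a classical bit and uncorrelated ancillas. Theorem~3 of Ref.~\cite{CHUAN} therefore remains true for any encoding and any initially uncorrelated carrier. It fails for a classical trit (Example~\ref{EX:TRIT}).

\emph{Bound and distillable entanglement.---}A state is in class III when no completely positive map transposes all of $\cS$. This is a one-sided analogue of chirality, the inequivalence of a state and its complex conjugate~\cite{CHIRAL}. The criterion is simplest when $d\geq2$ and $\cA=M_d$, that is, when the operators in $\cS$ have no common non-trivial invariant subspace. Theorem~\ref{TH:COPIES} of the Appendix shows that entanglement can then always be created. If a unitary $U$ satisfies
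\begin{equation}
\label{EQ:U}
UsU^\dagger=s^T\quad\text{for all }s\in\cS,
\end{equation}
the entanglement is necessarily bound. Otherwise one copy of $\alpha$ gives distillable entanglement. The latter holds in particular whenever $\dim\cS=d^2$, however close $\alpha$ is to the maximally mixed state.

For $d=2$ the operator Schmidt rank alone determines the class, since a three-dimensional $\cS$ can be rotated to the span of the symmetric matrices $\one,\sigma_x,\sigma_z$:
\begin{center}
\begin{tabular}{ccl}
\hline
$\dim\cS$ & \ class\ \ & entanglement attainable\\
\hline
$1$ or $2$ & I & none\\
$3$ & II & bound only\\
$4$ & III & distillable\\
\hline
\end{tabular}
\end{center}
For Bell-diagonal states the last line is Kay's criterion~\cite{KAY}, which he attains with a smaller carrier. The middle line shows that the Bell-diagonal states with exactly two non-zero coefficients, which fail his criterion, can still create entanglement.

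\emph{Conditions on the carrier.---}The requirements that $\beta$ be separable in $AB:C$ and $AC:B$, and entangled in $A:BC$, are symmetric in $B$ and $C$. Theorem~\ref{TH1} therefore applies to the carrier as well. A separable state $\gamma_{RC}$ can be turned into such a $\beta$ by a channel $R\to AB$ exactly when no entanglement-breaking map on $C$ fixes it. An NPT $\beta$ can be reached exactly when no completely copositive map on $C$ fixes it. For creation with a separable carrier, these are the exact forms of the condition that the carrier have discord~\cite{CHUAN,SKB}.

\emph{Examples.---}The Appendix gives an explicit protocol that creates bound entanglement when Alice merely knows which of the four BB84 states Bob holds, at any non-zero visibility. It also shows that every PPT state can be distributed, with a heralded probability of success, from a suitable ensemble of real states. Some states in class II thus yield secret key, although they never yield singlets.

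\emph{Conclusions.---}Post-selected classicality is the only obstruction to creating entanglement with a separable carrier, and symmetry under transposition is the only obstruction to creating distillable entanglement from several copies. The amounts created by our protocols can be very small, and we have not optimized them. Our encodings are not unitary, and the proof of Theorem~\ref{TH1}(a) gives no bound on the carrier dimension in terms of $d$. The classification for unitary encodings, or for qubit carriers, remains open.

\section{Appendix}

This Appendix contains the proofs, followed by the examples.

\subsection{Theorems}

Operators are not normalized unless we call them states. We write $\ket{\Omega_m}=\sum_{i}\ket{ii}$ on $\bC^m\otimes\bC^m$, $\Phi_m=\proj{\Omega_m}/m$, and $\bF$ for the swap. We use three standard facts.

(F1) If $\theta$ is a unital 2-positive map between $C^*$-algebras and $h$ is Hermitian, then $\theta(h^2)\geq\theta(h)^2$. If equality holds, then $\theta(hx)=\theta(h)\theta(x)$ and $\theta(xh)=\theta(x)\theta(h)$ for all $x$~\cite{CHOI74}.

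(F2) Every linear functional on $M_n\otimes\cA$ has the form $X\mapsto\bra{\Omega_n}(\id\otimes\theta)(X)\ket{\Omega_n}$ for a unique linear map $\theta:\cA\to M_n$. The functional is positive exactly when $\theta$ is completely positive~\cite{PAULSEN}. Conjugating the first factor by an invertible matrix, we may replace $\Omega_n$ by any vector of Schmidt rank $n$.

(F3) The identity is an interior point of the cone of separable operators~\cite{GB}.

The first lemma says that Alice can imprint any small signal built from $\cS$ on a background that covers its support.

\begin{lemma}
\label{LEM:ENC}
Let $\eta\geq0$ act on $AC$, and let $\Delta=\sum_{j=1}^KH_j\otimes s_j$, with Hermitian $s_j\in\cS$ and Hermitian $H_j$ supported in the support of $\eta$. Suppose that
\begin{equation}
\label{EQ:G}
G=L\,\eta\otimes\one_B+\Delta
\end{equation}
is separable in $AB:C$, and entangled (NPT) in $A:BC$, for all large $L$. Then $\alpha$ has an entangled (NPT) admissible output with the same $A$ and one additional carrier level.
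\end{lemma}

\begin{proof}
Choose Hermitian $M_j$ that represent $s_j$ in Eq.~\eqref{EQ:S}. Rescaling $s_j$ and $H_j$, we may assume $\|M_j\|\leq1$. Alice performs the measurement $\{(\one\pm M_j)/2K\}$. On outcome $(j,\pm)$ she prepares
\[
\epsilon(L\eta\pm KH_j)+c_{j,\pm}\proj{0}_A\otimes\proj{\perp}_C,
\]
and she discards the outcome. Here $\ket{\perp}$ is the additional level. We take $L$ so large that the first term is positive, then $\epsilon>0$ so small that its trace is at most one, and choose $c_{j,\pm}\geq0$ to normalize the state. The output is
\[
\beta=\epsilon\,\alpha_B^{1/2}G\alpha_B^{1/2}+\proj{0}_A\otimes\proj{\perp}_C\otimes\tau_B
\]
with $\tau_B\geq0$. It is separable in $AB:C$. A filter on $BC$ turns it into a multiple of $G$, and such a filter preserves both separability and the PPT property in $A:BC$.
\end{proof}

The next lemma finds, outside class I, a subspace of $B$ that cannot be disturbed without disturbing $\cS$. It is a version for 2-positive maps of the existence of boundary representations~\cite{ARVESON}. The proof adapts Hamana's minimal idempotents~\cite{HAMANA} and a support argument of Effros and St{\o}rmer~\cite{ES}.

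\begin{lemma}
\label{LEM:RIGID}
One of the following holds.

(i) An entanglement-breaking map fixes every element of $\cS$.

(ii) There are $n\geq2$ and an isometry $V:\bC^n\to\bC^d$ such that $\pi(x)=V^\dagger xV$ is a $*$-homomorphism of $\cA$ onto $M_n$, and $\pi$ is the only 2-positive map $\cA\to M_n$ that agrees with $\pi$ on $\cS$.

In case (ii), no PPT map fixes every element of $\cS$. If $\cA=M_d$ with $d\geq2$, then (ii) holds with $V=\one$.
\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be the set of 2-positive maps $\cA\to\cA$ that fix every element of $\cS$. These maps are unital, hence contractive. The set is closed, convex, stable under composition, and contains the identity. Choose an idempotent $E\in\mathcal{P}$ of least rank. For $\Lambda\in\mathcal{P}$, the Ces\`aro means of the powers of $E\Lambda E$ converge to an idempotent in $\mathcal{P}$. Its range is the fixed space of $E\Lambda E$, which lies in the range of $E$. By minimality the two ranges coincide, so
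\begin{equation}
\label{EQ:ELE}
E\Lambda E=E\qquad(\Lambda\in\mathcal{P}).
\end{equation}

Write $\Tr E(x)=\Tr(\varrho x)$ with $0\leq\varrho\in\cA$, and let $p\in\cA$ project onto the support of $\varrho$. For $x\geq0$,
\begin{equation}
\label{EQ:SUPP}
E(x)=0\iff pxp=0.
\end{equation}
In particular $E(\one-p)=0$, and (F1) gives $E(x)=E(pxp)$ for all $x$. For Hermitian $s\in\cS$,
\[
E(sps)=E\big((psp)^2\big)\geq E(psp)^2=s^2 .
\]
Applying $E$ again yields $E(s(\one-p)s)\leq0$, so $(\one-p)sp=0$ by Eq.~\eqref{EQ:SUPP}. Thus $p$ commutes with $\cS$ and is central in $\cA$. The operator $E(s^2)-s^2$ is positive and is annihilated by $E$, so $pE(s^2)=ps^2$. By (F1), the map $x\mapsto pE(x)$ from $\cA$ to $p\cA$ is multiplicative. Hence
\begin{equation}
\label{EQ:PE}
pE(x)=px\qquad(x\in\cA).
\end{equation}

Suppose that $p\cA$ is commutative, with minimal projections $p_j$. Then $E(x)=E(px)=\sum_j\Tr(p_jx)E(p_j)/\Tr p_j$. The last expression is an entanglement-breaking map on $M_d$, and (i) holds.

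Otherwise there is a central projection $q\leq p$ with $q\cA\cong M_n$ and $n\geq2$. Let $V$ map onto an irreducible invariant subspace in the range of $q$. We identify $q\cA$ with $M_n$ through $\pi$, so that $\pi(x)=qx$. Let $\theta:\cA\to q\cA$ be 2-positive with $\theta(s)=qs$ on $\cS$. Then $\Lambda(x)=\theta(x)+(\one-q)x$ belongs to $\mathcal{P}$. Multiplying Eq.~\eqref{EQ:ELE} by $q$ and using Eq.~\eqref{EQ:PE} gives $\theta(E(x))=qx$. For Hermitian $s\in\cS$ it follows that
\[
\theta(s^2)\leq\theta(E(s^2))=qs^2=\theta(s)^2 .
\]
By (F1), $\theta$ is multiplicative and equals $\pi$. This proves (ii). If $\cA=M_d$, centrality forces $p=q=\one$.

Finally, suppose that (ii) holds and that a PPT map $\Gamma$ fixes $\cS$. Then $V^\dagger\Gamma(x)V=\pi(x)$ on $\cA$, so $\pi$ is completely copositive. Since $\pi$ maps one summand of $\cA$ isomorphically onto $M_n$, transposition on $M_n$ would be completely positive. This is false for $n\geq2$.
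\end{proof}

We now construct labels that Alice and the carrier both hold. Separable states with few decompositions into product states, and the polytopes that they form, were studied in Refs.~\cite{HAKYE,CHEN}. We need arbitrarily large families whose vectors are highly redundant, but whose projectors obey just one linear relation.

Fix $t\geq1$. For $x\in\{\pm1\}^{4t+1}$ and $I\subseteq\{1,\dots,4t+1\}$, put $x_I=\prod_{i\in I}x_i$, and let $\chi(x)=\prod_ix_i$ be the parity. Let $A_1$ and $C$ each have an orthonormal basis $\{\ket{I}:|I|\leq t\}$, and define
\begin{equation}
\ket{f_x}=\sum_{|I|\leq t}x_I\ket{I},\quad
w_x=\proj{f_x}_{A_1}\otimes\proj{f_x}_C .
\end{equation}

\begin{lemma}
\label{LEM:FLAGS}
(i) $\sum_xc_xw_x=0$ if and only if $c$ is a multiple of $\chi$.

(ii) Removing fewer than $2^{2t+1}$ of the vectors $\ket{f_x}\ket{f_x}$ does not change their span.

(iii) Let $Y_x$ be Hermitian operators on $A_2B$. If $G=\sum_xw_x\otimes Y_x$ is separable in $A_1A_2:BC$, there is a Hermitian $\Xi$ such that $Y_x+\chi(x)\Xi$ is separable in $A_2:B$ for every $x$.
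\end{lemma}

\begin{proof}
(i) The entries of $w_x$ are exactly the monomials $x_I$ with $|I|\leq4t$. The monomials form an orthogonal basis of the functions on the cube, and $\chi$ is the only one missing.

(ii) The overlap of a fixed vector with $\ket{f_x}\ket{f_x}$ is a multilinear polynomial of degree at most $2t$. Suppose it is non-zero, and pick a monomial of top degree. That monomial survives every assignment of the remaining variables, of which there are at least $2t+1$. The polynomial is therefore non-zero at $2^{2t+1}$ or more points. So a vector orthogonal to the retained vectors is orthogonal to all of them.

(iii) Write $G=\sum_rp_r\,\xi_r\otimes\zeta_r$, with $p_r>0$ and states $\xi_r$ of $A_1A_2$ and $\zeta_r$ of $BC$. Since $\Tr[G(\one-\bF_{A_1C})]=0$, the marginals of $\xi_r$ on $A_1$ and of $\zeta_r$ on $C$ have overlap one. They are the same pure state $\ket{g_r}$, and
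\[
G=\sum_rp_r\proj{g_r}\otimes\proj{g_r}\otimes a_r\otimes b_r
\]
for states $a_r$ of $A_2$ and $b_r$ of $B$.

Take $H=\ket{I}\bra{J}-\ket{I'}\bra{J'}$, where the symmetric differences $I\triangle J$ and $I'\triangle J'$ are equal. Then $\bra{f_x}H\ket{f_x}=0$ for all $x$, so
\[
0=\Tr[G\,(H_{A_1}\otimes H^\dagger_C)]=\sum_rp_r\big|\bra{g_r}H\ket{g_r}\big|^2 .
\]
For each $g=g_r$, the product of components $\bar g_Ig_J$ thus depends only on $I\triangle J$. In particular all $|g_I|$ are equal, and we rescale so that $g_\emptyset=1$. Comparing $(\emptyset,I)$ with $(I,\emptyset)$ gives $g_I=\pm1$. Comparing it with $(I\setminus\{i\},\{i\})$ for $i\in I$ gives $g_I=g_{I\setminus\{i\}}\,g_{\{i\}}$. Hence $g=f_x$ with $x_i=g_{\{i\}}$.

Collecting terms, $G=\sum_xw_x\otimes Y'_x$ with every $Y'_x$ separable. Part (i), applied to each matrix element of $Y'_x-Y_x$, gives $Y'_x-Y_x=\chi(x)\Xi$.
\end{proof}

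\noindent\emph{Proof of Theorem~\ref{TH1}(a).}
A map on $B$ that fixes $\alpha$ commutes with the encoding, so it fixes every output. An entanglement-breaking map on $B$ sends a state separable in $AB:C$ to a fully separable operator. In class I, all admissible outputs are therefore fully separable.

Outside class I, case (ii) of Lemma~\ref{LEM:RIGID} holds. No PPT map then fixes $\alpha$, which proves the equivalence of the two criteria. It remains to construct an entangled output. The idea is to use an entangled operator $Z$ that cancels from the output but must reappear in every separable decomposition.

Let $A_2=\bC^n$, and choose $Z\geq0$ in $M_n\otimes\cA$ with $(\id\otimes\pi)(Z)=\Phi_n$. Vectors of Schmidt rank $n$ are dense in $\bC^n\otimes\bC^n$, so we can choose such vectors $v_1,\dots,v_r$ whose projectors span the Hermitian operators. Define positive functionals on $M_n\otimes M_d$ by
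\[
\omega_i(X)=\bra{v_i}(\one\otimes V^\dagger)X(\one\otimes V)\ket{v_i}.
\]
The separable cone is closed and does not contain $\Phi_n$. Hence there is $\delta>0$ such that every $Z'$ separable in $A_2:B$ satisfies
\begin{equation}
\label{EQ:GAP}
\max_i|\omega_i(Z')-\omega_i(Z)|>\delta .
\end{equation}

We claim that there are Hermitian $P_i,Q_i\in M_n\otimes\cS$ with
\begin{equation}
\label{EQ:SANDWICH}
P_i\leq Z\leq Q_i,\qquad\omega_i(Q_i-P_i)\leq\delta .
\end{equation}
On the Hermitian part of $M_n\otimes\cA$, consider
\[
u(X)=\inf\{\omega_i(Q):Q\in M_n\otimes\cS,\ Q\geq X\}.
\]
This functional is finite and sublinear. By the Hahn--Banach theorem there is a linear $\omega\leq u$ with $\omega(Z)=u(Z)$. It is positive, because $u(X)\leq0$ for $X\leq0$. It agrees with $\omega_i$ on $M_n\otimes\cS$, because $u(\pm Q)=\pm\omega_i(Q)$ there. By (F2), $\omega(X)=\bra{v_i}(\id\otimes\theta)(X)\ket{v_i}$ for a completely positive $\theta$, and $\theta=\pi$ on $\cS$. Lemma~\ref{LEM:RIGID} gives $\theta=\pi$, so $u(Z)=\omega_i(Z)$. The same argument applies to $-Z$, and the claim follows.

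Put $P_0=0$ and take $t$ with $2r+1<2^{2t+1}$. Choose distinct points $e_0,\dots,e_r$ of parity $+1$ and $o_1,\dots,o_r$ of parity $-1$, and let $\cX$ be the set of these points. Define
\begin{equation}
\begin{gathered}
Y_{e_i}=Z-P_i,\qquad Y_{o_i}=Q_i-Z,\\
Y_x=L\one+\chi(x)Z\quad(x\notin\cX),
\end{gathered}
\end{equation}
and let $G=\sum_xw_x\otimes Y_x$, with $A=A_1A_2$. For $L\geq\|Z\|$ every $Y_x$ is positive, so $G$ is separable in $AB:C$. By Lemma~\ref{LEM:FLAGS}(i) the terms containing $Z$ cancel. Thus $G$ has the form \eqref{EQ:G} with
\begin{gather*}
\eta=\sum_{x\notin\cX}w_x\otimes\one_{A_2},\\
\Delta=\sum_{i=1}^r\big(w_{o_i}\otimes Q_i-w_{e_i}\otimes P_i\big).
\end{gather*}
Lemma~\ref{LEM:FLAGS}(ii) gives the support condition of Lemma~\ref{LEM:ENC}.

Suppose that $G$ were separable in $A:BC$. Take $\Xi$ from Lemma~\ref{LEM:FLAGS}(iii) and put $Z'=Z+\Xi$. The point $e_0$ shows that $Z'$ is separable. The points $e_i$ and $o_i$ show that $P_i\leq Z'\leq Q_i$. By Eq.~\eqref{EQ:SANDWICH}, $|\omega_i(Z')-\omega_i(Z)|\leq\delta$ for all $i$, which contradicts Eq.~\eqref{EQ:GAP}. So $G$ is entangled for all $L\geq\|Z\|$, and Lemma~\ref{LEM:ENC} completes the proof.\hfill$\Box$

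\medskip
We say that a map $\Lambda$ on $M_d$ \emph{transposes} $\cS$ if $\Lambda(s)=s^T$ for all $s\in\cS$. A completely copositive map fixes $\alpha$ exactly when a completely positive map transposes $\cS$. Theorem~\ref{TH1}(b) is therefore the case $m\geq d$ of the next result. Its necessity part extends the transposition arguments of Refs.~\cite{KAY,LIMITS}.

\begin{theorem}[On NPT entanglement with a sender of given dimension]
\label{TH:NPT}
Let $m\geq2$. A separable state $\alpha$ has an NPT admissible output with $\dim A=m$ if and only if no $m$-positive map transposes $\cS$. A carrier of dimension $md+1$ then suffices.
\end{theorem}

\begin{proof}
Suppose that an $m$-positive $\Lambda$ transposes $\cS$, and let $\beta$ be admissible with $\dim A=m$. The operator $\tilde\beta=\alpha_B^{-1/2}\beta\alpha_B^{-1/2}$ is a sum of terms whose factor on $B$ lies in $\cS$. It also has the form $\sum_r\phi_r\otimes\psi_r$, with $\phi_r\geq0$ on $AB$ and $\psi_r\geq0$ on $C$. Hence
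\[
\tilde\beta^{T_{BC}}=\sum_r(\id_m\otimes\Lambda)(\phi_r)\otimes\psi_r^T\geq0,
\]
and $\beta$ is PPT.

Now suppose that no such map exists. Let $\mathcal{C}_m$ be the cone generated by the projectors onto vectors of Schmidt rank at most $m$ in $\bC^d\otimes\bC^d$. We first show that some $Y\in\mathcal{C}_m\cap(M_d\otimes\cS)$ is NPT. Otherwise $\ell(Y)=\bra{\Omega_d}Y^{T_B}\ket{\Omega_d}$ is non-negative on this intersection. The subspace $M_d\otimes\cS$ contains an interior point of $\mathcal{C}_m$ by (F3). By Krein's extension theorem, $\ell$ extends from that subspace to a linear functional that is non-negative on all of $\mathcal{C}_m$. Write the extension as $\bra{\Omega_d}(\id\otimes\Lambda)(Y)\ket{\Omega_d}$. Then $\Lambda$ transposes $\cS$. Every vector in $\bC^m\otimes\bC^d$ can be written as $\ket{\phi'}=(K^\dagger\otimes\one)\ket{\Omega_d}$ with $K:\bC^m\to\bC^d$. For $\phi\geq0$ on $\bC^m\otimes\bC^d$,
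\[
\bra{\phi'}(\id\otimes\Lambda)(\phi)\ket{\phi'}
=\bra{\Omega_d}(\id\otimes\Lambda)(K\phi K^\dagger)\ket{\Omega_d}\geq0,
\]
because $K\phi K^\dagger\in\mathcal{C}_m$. So $\Lambda$ is $m$-positive, a contradiction.

Take such a $Y$ on $C_2B$, where $C_2=\bC^d$, and let $A$ and $C_1$ have dimension $m$. The carrier is $C=C_1C_2$. Write $Y=\sum_rK_r\proj{\phi_r}K_r^\dagger$, with vectors $\phi_r$ of $AB$ and operators $K_r:A\to C_2$. We encode $K_r$ in the carrier, as in gate teleportation~\cite{CDKL}, by setting $\ket{\psi_r}=\sum_i\ket{i}_{C_1}\otimes K_r\ket{i}$. The operator
\[
G_0=m\sum_r\proj{\phi_r}_{AB}\otimes\proj{\psi_r}_C
\]
is separable in $AB:C$ and satisfies $\Tr_{AC_1}(\Phi_mG_0)=Y$.

Averaging over $U\otimes\bar U$ on $AC_1$~\cite{ISO} preserves this separability. It turns $G_0$ into $\Phi_m\otimes Y+(\one-\Phi_m)\otimes Y_1$, for some Hermitian $Y_1$ on $C_2B$. The operator $\one-\Phi_m$ is separable, being proportional to the average of $\proj{01}$. By (F3), $L\one-Y_1$ is separable for large $L$. Adding their tensor product, we find that
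\[
G_1=\Phi_m\otimes Y+L(\one-\Phi_m)\otimes\one_{C_2B}
\]
is separable in $AB:C$. So is
\begin{equation}
G=G_1^{T_C}=\frac{\bF}{m}\otimes Y^{T_{C_2}}+L\Big(\one-\frac{\bF}{m}\Big)\otimes\one_{C_2B}.
\end{equation}
This has the form \eqref{EQ:G}, and $\eta=(\one-\bF/m)\otimes\one_{C_2}$ has full rank since $m\geq2$. Finally, $G^{T_{BC}}=G_1^{T_B}$ contains the block $\Phi_m\otimes Y^{T_B}$, which is not positive for any $L$. Lemma~\ref{LEM:ENC} applies.
\end{proof}

An NPT output is certainly distillable when $m=2$. The next result shows that a few copies close the gap between $m=2$ and $m=d$. Its first part is Theorem~\ref{TH1}(c).

\begin{theorem}[On the number of copies]
\label{TH:COPIES}
(i) If $\alpha$ is in class III and $k=\lceil\log_2d\rceil$, then $\alpha^{\otimes k}$ has an NPT admissible output with $\dim A=2$.

(ii) Let $\cA=M_d$ and $d\geq2$. If Eq.~\eqref{EQ:U} has a unitary solution, $\alpha$ is in class II. Otherwise $\alpha$ itself has an NPT admissible output with $\dim A=2$.
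\end{theorem}

\begin{proof}
In both parts, case (ii) of Lemma~\ref{LEM:RIGID} holds. We begin with an observation. Suppose that a 2-positive map $\Lambda_1$ transposes $\cS$, and let $\theta:M_d\to M_n$ be 2-positive with $\theta(s)=\pi(s)^T$ on $\cS$. Then
\begin{equation}
\label{EQ:MULT}
\theta(s^2)=\theta(s)^2\quad\text{for Hermitian }s\in\cS .
\end{equation}
Indeed, the map $x\mapsto\theta(\Lambda_1(x)^T)^T$ is 2-positive and agrees with $\pi$ on $\cS$, so it equals $\pi$ on $\cA$. By (F1), $\Lambda_1(s^2)^T\geq s^2$. Therefore
\[
\theta(s^2)\leq\theta\big(\Lambda_1(s^2)^T\big)=\pi(s^2)^T=\theta(s)^2,
\]
and (F1) gives the reverse inequality.

(i) The space \eqref{EQ:S} of $\alpha^{\otimes k}$ is $\cS^{\otimes k}$. By Theorem~\ref{TH:NPT}, it suffices to rule out a 2-positive $\Lambda$ that transposes $\cS^{\otimes k}$. Suppose that one exists. The normalized partial trace of $\Lambda(x\otimes\one)$ over the last $k-1$ factors defines a map $\Lambda_1$ as above, so Eq.~\eqref{EQ:MULT} is available.

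Let $W=\one\otimes\bar V^{\otimes(k-1)}$ and $\Psi(X)=W^\dagger\Lambda(X)W$. This is a unital 2-positive map into $M_d\otimes M_n^{\otimes(k-1)}$. Write $x^{(j)}$ for $x$ acting on factor $j$. For $j\geq2$ and Hermitian $s\in\cS$ we have $\Psi(s^{(j)})=(\pi(s)^T)^{(j)}$. Let $\theta(x)$ be the normalized partial trace of $\Psi(x^{(j)})$ over all factors except $j$. By Eq.~\eqref{EQ:MULT}, the positive operator $\Psi((s^{(j)})^2)-\Psi(s^{(j)})^2$ has zero trace, so it vanishes.

By (F1), for $x\in M_d$ and $y\in\cA^{\otimes(k-1)}$,
\[
\Psi(x\otimes y)=\Psi(x\otimes\one)\Psi(\one\otimes y)=\Psi(\one\otimes y)\Psi(x\otimes\one).
\]
Moreover $\Psi(\one\otimes y)=\one\otimes\sigma(y)$ for a $*$-homomorphism $\sigma$. It is onto $M_n^{\otimes(k-1)}$, because $\pi(\cS)^T$ generates $M_n$. The commutation relation then forces $\Psi(x\otimes\one)=\lambda(x)\otimes\one$, where $\lambda$ transposes $\cS$. Thus $\lambda\otimes\sigma$ is 2-positive. Restricting to the summand on which $\sigma$ is an isomorphism shows that $\lambda$ is $2n^{k-1}$-positive. Since $2n^{k-1}\geq2^k\geq d$, the map $\lambda$ is completely positive. This is impossible in class III.

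(ii) By Lemma~\ref{LEM:RIGID}, $\pi=\id$ and $\alpha$ is not in class I. A solution of Eq.~\eqref{EQ:U} gives a completely positive map that transposes $\cS$, which places $\alpha$ in class II. Conversely, suppose that a 2-positive $\Lambda_1$ transposes $\cS$. Equation~\eqref{EQ:MULT} with $\theta=\Lambda_1$, together with (F1), shows that $\Lambda_1$ is a unital $*$-homomorphism of $M_d$. It is thus a unitary conjugation. If Eq.~\eqref{EQ:U} has no solution, Theorem~\ref{TH:NPT} therefore applies with $m=2$.
\end{proof}

\section{Examples}

In all four examples Alice holds only a classical label, so that $\alpha=\sum_ap_a\proj{a}\otimes\alpha_a$.

\begin{example}
Bound entanglement from the BB84 ensemble.
\end{example}

Let the $\alpha_a$ be the equiprobable states $(\one\pm v\sigma_x)/2$ and $(\one\pm v\sigma_z)/2$, with $0<v\leq1$. Then $\cS$ is spanned by $\one,\sigma_x,\sigma_z$, and every admissible output is PPT.

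Use Lemma~\ref{LEM:FLAGS} with $t=1$ and a qubit $A_2$. Let $Y_x$ project onto the Bell vectors $\phi^-,\psi^+$ at two points of parity $+1$, and onto $\phi^+,\psi^-$ at two points of parity $-1$. At the other 28 points put $Y_x=L\one+\chi(x)\,\sigma_y\otimes\sigma_y/4$, with $L\geq1/4$. Every $Y_x$ is positive. Its only Pauli term involving $\sigma_y$ is $\chi(x)\,\sigma_y\otimes\sigma_y/4$, and these terms cancel in $G=\sum_xw_x\otimes Y_x$. So $G$ is separable in $AB:C$ and has the form \eqref{EQ:G}. The support condition holds because $4<2^3$.

Suppose that $Y_x+\chi(x)\Xi\geq0$ for all $x$. Then $\Xi$ is positive semidefinite on the orthogonal complements of $\phi^-$ and of $\psi^+$. It is negative semidefinite on those of $\phi^+$ and of $\psi^-$. Its diagonal in the Bell basis therefore vanishes. Each off-diagonal entry lies in one of these semidefinite blocks, so $\Xi=0$. Since Bell states are entangled, Lemma~\ref{LEM:FLAGS}(iii) shows that $G$ is entangled. Lemma~\ref{LEM:ENC} gives a bound entangled output with $\dim A=12$ and $\dim C=7$.

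\begin{example}
\label{EX:TRIT}
Distillable entanglement from a classical trit.
\end{example}

Let $N=\ket{0}\bra{1}+2\ket{1}\bra{2}$, which is Halmos's example of a matrix not unitarily equivalent to its transpose~\cite{HALMOS}. With $z=e^{2\pi i/3}$, take the three equiprobable qutrit states
\[
\alpha_a=\tfrac13\one+\tfrac19\big(z^aN+\bar z^aN^\dagger\big).
\]
Here $\cS$ is spanned by $\one,N,N^\dagger$. The operator $N^\dagger N$ is diagonal with distinct eigenvalues, and $N$ connects the three levels, so $\cA=M_3$. A unitary with $UNU^\dagger=N^T=N^\dagger$ would send $\ket{0}$ to a multiple of $\ket{2}$. This would give $1=\|N^\dagger\ket{0}\|=\|N\ket{2}\|=2$. By Theorem~\ref{TH:COPIES}(ii), one copy creates distillable entanglement.

\begin{example}
\label{EX:DISCORD}
Arbitrarily large discord without entanglement creation.
\end{example}

Let $\psi_1,\dots,\psi_{2k}$ be the vectors of two mutually unbiased bases of $\bC^k$. On $\bC^k\oplus\bC^{2k}$, take the equiprobable states
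\[
\alpha_a=(1-\epsilon)\proj{\psi_a}\oplus\epsilon\proj{a},\qquad0<\epsilon<1 .
\]
The entanglement-breaking map $X\mapsto\epsilon^{-1}\sum_a\bra{a}X\ket{a}\,\alpha_a$ fixes $\alpha$, so $\alpha$ is in class I.

Consider any complete projective measurement on $B$, applied to the pure ensemble $\{\psi_a\}$. Each outcome has probability at most $1/k$, and the outcome carries at most $\frac12\log_2k$ bits of information about $a$~\cite{LOCK}. Its entropy conditioned on $a$ is thus at least $\frac12\log_2k$. Concavity of the entropy gives
\[
\mathcal{D}_{R|B}(\alpha)\geq\tfrac12(1-\epsilon)\log_2k-h(\epsilon),
\]
where $h(\epsilon)=S(\alpha_a)$ is the binary entropy. This is unbounded in $k$.

\begin{example}
Any PPT state, and secret key, from a real ensemble.
\end{example}

Let $Y$ be a PPT state on $\bC^m\otimes\bC^m$, with $m\geq2$ and partial transpose $Y'$. Let $B=B_1B_2$, and let $G$ be the average of
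\[
Y_{AC}\otimes\proj{\Omega_m}_{B_1B_2}+2\,\proj{01}_{CB_1}\otimes\one_{AB_2}
\]
over $O\otimes O$ on $CB_1$, with $O$ real orthogonal. By Carath\'eodory's theorem, $G/\Tr G=\sum_ap_a\,\eta_a\otimes\alpha_a$ is a finite mixture, with states $\eta_a$ of $AC$ and real pure states $\alpha_a$ of $B$. It is the output obtained when Alice replaces the label $a$ by $\eta_a$. Transposition fixes the initial state.

An operator invariant under $O\otimes O$ is determined by its traces against $\one$, $\bF$ and $\proj{\Omega_m}$~\cite{VW}. Put $\ket{u}=(\ket{0}+i\ket{1})/\sqrt2$. Let $\tau_1,\tau_2,\tau_3$ be the averages of the product states $\ket{u\bar u},\ket{uu},\ket{01}$ of $CB_1$. Their expectation values of $(\proj{\Omega_m},\bF)$ are $(1,0)$, $(0,1)$ and $(0,0)$. Computing the three partial traces of $G$ over $CB_1$ gives
\[
G=\tau_1\otimes Y+\tau_2\otimes Y'+\tau_3\otimes(Y_A\otimes\one+2\one-Y-Y'),
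\]
where the second factors act on $AB_2$. They are all positive and each $\tau_i$ is separable, so the output is admissible. When Bob projects $CB_1$ onto $\Phi_m$, he succeeds with non-zero probability and leaves $AB_2$ in the state $Y$. Some PPT states have a positive distillable key~\cite{KEY}. For such a $Y$, the initial state is in class II and yields secret key.

\end{document}
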